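# Rigidity Theorems for Mean Field Variational EM Procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational EM maximizes the log likelihood minus an approximation error. Its fixed points can be stationary in likelihood for two reasons: the error may not depend on the parameter, or it may be stationary there by coincidence. We determine when the first happens. In regular conditionally conjugate models, with blocks of any dimension and interactions of any order, the mean field error is independent of the biases if and only if all dependence between blocks is carried by jointly Gaussian components. The proof rests on a Liouville theorem for cumulant generating functions. We then study coincidences in Boltzmann machines with ±1 units. If the hidden couplings at a fixed point are not all zero and have absolute row sums at most 0.49, then scaling them up increases the likelihood, whatever the training set. The underlying inequality fails for row sums above 1/2.

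**Keywords:** EM, variational EM, mean field approximation, exponential families, Boltzmann machines

## 1. Introduction

The EM algorithm (Dempster et al., 1977) requires expectations under the posterior distribution of the hidden variables. When these are intractable, variational EM (Jordan et al., 1999) takes them under the closest distribution in which blocks of hidden variables are independent. The divergence from this distribution to the posterior is the variational error. Estimation is affected by how the error varies with the parameter, and a constant error, however large, does no harm.

Gunawardana and Byrne (2005) made this point in their analysis of generalized alternating minimization. They identified two ways in which a variational fixed point could be stationary in likelihood: the error is constant, or its stationary points coincide with those of the likelihood. They argued against the first by comparing a coupled model with a decoupled one, whose error is zero. They excluded the second for a coupled Boltzmann machine trained on one observation.

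Both arguments leave something open. The first needs a decoupled model in the family, and there is none when the couplings are known and only the biases are estimated. The second does not extend to several observations, whose errors can cancel. We therefore ask when variational EM can estimate correctly even though its approximation is wrong.

One case is well known: mean field approximations to a Gaussian have the correct means. Giordano et al. (2018, Appendix E) use this fact to show that linear response covariances are exact for Gaussians. Margossian and Saul (2025) and Marks et al. (2026) give symmetry conditions under which a variational approximation recovers the mean of a single target. These are sufficient conditions. On the negative side, Wang and Titterington (2004) and Turner and Sahani (2011) exhibit inconsistency and bias in particular models. We know of no earlier classification of the models with constant mean field error.

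We give such a classification for conditionally conjugate models, the class in which mean field updates have their standard closed form (Blei et al., 2017). Apart from independent components, the Gaussian case is the only one. We assume no densities, log-concavity, weak coupling, or uniqueness of the mean field solution.

In Section 2 we define the models and the error. In Section 3 we present the rigidity theorem and the Liouville theorem behind it. Section 4 draws a consequence for almost every training set. Section 5 treats Boltzmann machines on every training set and determines the direction of the bias. We conclude in Section 6, and give the two longer proofs in the appendices.

## 2. Variational EM and Its Approximation Error

We describe the model families in Section 2.1 and the estimation procedure in Section 2.2.

### 2.1 Conditionally Conjugate Models

Let the complete variable be $(S,Y)$, where $Y$ is observed and $S=(S_1,\dots,S_n)\in\mathbb R^d$ is hidden. Each block $S_i\in\mathbb R^{d_i}$ is identified with its sufficient statistic. The biases $\theta\in\mathbb R^d$ enter the complete data distribution through a factor $e^{\theta\cdot s-A(\theta)}$. We suppose that the posterior given an observation has the form

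$$P_\theta(ds)=\exp\{\theta\cdot s+f(s)-\Lambda(\theta)\}\,\nu(ds),\qquad \nu=\nu_1\otimes\dots\otimes\nu_n .$$

Write $\psi_i(h)=\log\int e^{h\cdot s}\nu_i(ds)$. We make the following assumptions.

- **(C1)** The function $f$ is multi-affine, that is, affine in each block when the others are fixed.
- **(C2)** No $\nu_i$ is concentrated on an affine hyperplane.
- **(C3)** The sets $\Omega_i=\{\psi_i<\infty\}$ and $\Theta=\{\Lambda<\infty\}$ are nonempty and open.

Assumption (C1) is conditional conjugacy, and the other two say that the exponential families are minimal and regular. They hold for Boltzmann machines, for factorial hidden Markov models with one block per chain, and for latent Dirichlet allocation. With indicator coding they hold for every positive distribution on finite-valued blocks.

We use standard facts about minimal regular families (Brown, 1986, Chapters 1–3). The cumulant function is closed and convex. On its domain it is analytic with positive definite Hessian, and its gradient is a bijection onto the interior of the convex hull of the support. We call this interior $M_i$ for $\nu_i$. For $P_\theta$ it is $M=\prod_iM_i$. A star denotes the convex conjugate.

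### 2.2 The Variational Error

For $m\in M$, let $Q_m$ be the product of the exponential tilts of the $\nu_i$ with means $m_i$. These distributions form the mean field family. By (C1) we have $\mathbf E_{Q_m}f(S)=f(m)$, so

$$D(Q_m\|P_\theta)=G(m)-\theta\cdot m+\Lambda(\theta),\qquad G(m)=\sum_i\psi_i^*(m_i)-f(m). \tag{1}$$

The *variational error* is $\mathcal E(\theta)=\inf_{m\in M}D(Q_m\|P_\theta)$. Variational EM alternates two steps.

**Forward Step:** For each training sample, choose $m$ to minimize (1). A minimizer solves the mean field equations $\nabla G(m)=\theta$.

**Backward Step:** Choose the new parameter so that $\nabla A(\theta)$ is the average of these vectors $m$.

EM is the same procedure with $m$ replaced by the posterior mean $\nabla\Lambda(\theta)$. A *fixed point* consists of a parameter and one distribution $Q_m$ per sample, each optimal given the other. At a fixed point, the gradient of the log likelihood is the sum over samples of

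$$\nabla\Lambda(\theta)-m. \tag{2}$$

## 3. Rigidity of the Variational Error

In this section we characterize the posteriors for which $\mathcal E$ is constant. We start with a small instance of the known Gaussian case.

**Example 1** *Let $S_1,S_2$ be independent with $S_i\sim\mathcal N(\theta_i,1)$, and let $Y$ be $S_1+S_2$ plus standard normal noise. The posterior precision matrix has diagonal entries $2$ and off-diagonal entries $1$. No model in the family satisfies the mean field constraint. Nevertheless $\mathcal E(\theta)=\frac12\log\frac43$ for all $\theta$, and variational EM generates the same parameters as EM.*

### 3.1 The Rigidity Theorem

Independent components can be added to the blocks of Example 1 without changing the error. This suggests the following definition.

**Definition 1** *A distribution of $S$ has* Gaussian dependence *if there are invertible linear maps $S_i\mapsto(S_i',S_i'')$ such that $S'=(S_1',\dots,S_n')$ is jointly Gaussian and $S',S_1'',\dots,S_n''$ are mutually independent. Either part of a block may have dimension zero.*

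The Gaussian components will come from a theorem about a single block. For a cumulant function $\psi$, write

$$V(h)=\nabla^2\psi(h),\qquad B_h(x)=\psi(h+x)-\psi(h)-x\cdot\nabla\psi(h).$$

Thus $B_h\ge0$ is the cumulant function of the centered variable under the tilt $h$.

**Theorem 2 (Liouville Theorem)** *Let $\psi$ be the cumulant function of a minimal regular family with domain $\Omega$. Let $\rho$ be a finite measure whose support spans a subspace $L$. Suppose that*

*(1) $\Omega+L=\Omega$, and there is $\kappa$ with $x\cdot V(h)x\le\kappa|x|^2$ for all $h\in\Omega$ and $x\in L$;*

*(2) for every $h\in\Omega$, $\pi_h(dx)=e^{B_h(x)}\rho(dx)$ is a probability measure with mean zero;*

*(3) $\sup_h\int|x|^4\,\pi_h(dx)<\infty$.*

*Then $V(h)x$ does not depend on $h$ for $x\in L$. Under every tilt, the components $\gamma\in V(h)L$ and $\eta\in L^\perp$ of the centered variable are independent, and $\gamma$ is Gaussian with a law that does not depend on the tilt.*

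The proof is in Appendix A. The statement is analogous to the Jörgens–Calabi–Pogorelov theorem, by which a convex function on $\mathbb R^d$ with constant positive Hessian determinant is quadratic. The idea of showing that second derivatives are supersolutions is borrowed from the Evans–Krylov theory (see Caffarelli and Cabré, 1995). Letac et al. (2018) give a different characterization of the normal law through all of its tilts.

**Theorem 3 (Rigidity Theorem)** *Under (C1)–(C3), the following are equivalent.*

*(a) $\mathcal E$ is constant on some nonempty open subset of $\Theta$.*

*(b) The posterior mean $\nabla\Lambda(\theta)$ solves the mean field equations for a set of $\theta$ of positive Lebesgue measure.*

*(c) $G=\Lambda^*+c$ on $M$ for some constant $c$.*

*(d) $P_\theta$ has Gaussian dependence for one, and hence every, $\theta\in\Theta$.*

*In that case the forward step is unique and returns the posterior mean at every $\theta$. If $K$ is the precision matrix of $S'$, then*

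$$\mathcal E(\theta)=\tfrac12\log\frac{\prod_i\det K_{ii}}{\det K}. \tag{3}$$

**Proof** Suppose (a) holds near $\theta$, and let $m^{(k)}$ be a minimizing sequence in (1). For all small $x$, constancy of $\mathcal E$ gives

$$\Lambda(\theta+x)\ge\Lambda(\theta)+x\cdot m^{(k)}-o(1).$$

Hence $m^{(k)}$ is bounded, and its only limit point is $\nabla\Lambda(\theta)\in M$. This point minimizes (1) and so solves the mean field equations. This proves (b).

The map $\theta\mapsto\nabla G(\nabla\Lambda(\theta))-\theta$ is analytic on the connected set $\Theta$. Under (b) it vanishes identically. Thus $\nabla G=\nabla\Lambda^*$ on $M$, which is (c). Under (c), the unique minimizer of (1) is $\nabla\Lambda(\theta)$.

That (c) implies (d) is proved in Appendix B, using Theorem 2.

Finally, suppose (d). Tilting preserves Gaussian dependence and leaves $K$ unchanged. The factors of $Q_m$ are the tilts of the conditional laws of the blocks. Each is therefore the product of a Gaussian with precision $K_{ii}$ and a tilt of the law of $S_i''$. The divergence splits into a Gaussian term and one term for each $S_i''$. Matching means makes the latter terms zero and minimizes the former, with value (3). This proves (a). ■

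**Corollary 4 (Discrete Models)** *Under (C1)–(C3), if $S$ is discrete and its blocks are dependent under the posterior, then $\mathcal E$ is not constant on any nonempty open set of biases.*

**Proof** By (C2), a Gaussian part of a discrete block has dimension zero. Gaussian dependence then means independence. ■

This proves the assertion of Gunawardana and Byrne (2005) for discrete models satisfying (C1)–(C3), even when the family contains no decoupled model. Theorem 3 also bears on linear response. Condition 1 of Giordano et al. (2018) asks that variational means track the true means under perturbation. In our class of models, it holds with equality for $S$ under all small linear perturbations only in case (d).

## 4. Variational EM on Typical Training Sets

With several samples, the terms (2) may cancel. We now show that such cancellation is exceptional when the observations are continuous. Consider models proportional to

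$$\exp\{\theta\cdot s+f(s)+s\cdot Wy\}\,\nu(ds)\,r(y)\,dy,$$

where $r>0$, the matrix $W$ has rank $d$, and $\theta$ is estimated. The posterior given $y$ is $P_{\theta+Wy}$.

**Proposition 5** *Assume (C1)–(C3), that $\Lambda$ is finite everywhere, and that the domain of $A$ is nonempty and open. If $P_0$ has Gaussian dependence, then variational EM and EM generate the same parameters on every training set. Otherwise, for every $N$ and Lebesgue almost every training set $(y^1,\dots,y^N)$, no fixed point of variational EM is stationary in likelihood.*

**Proof** The first statement follows from Theorem 3. For the second, let $e(m)=\nabla\Lambda(\nabla G(m))-m$. This map is analytic on $M$, and it is not identically zero because (c) fails. Hence

$$\mathcal Z=\Big\{(m^1,\dots,m^N)\in M^N:\sum_ke(m^k)=0\Big\}$$

is a null set.

By (2), a fixed point that is stationary in likelihood has its means in $\mathcal Z$. It also satisfies

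$$Wy^k=\nabla G(m^k)-(\nabla A)^{-1}\Big(\frac1N\sum_lm^l\Big),\qquad k=1,\dots,N.$$

The right side defines a smooth map from $M^N$ to $\mathbb R^{dN}$, which sends $\mathcal Z$ to a null set. The preimage of that set under the surjective linear map $(y^k)\mapsto(Wy^k)$ is null. ■

## 5. Variational EM for Boltzmann Machines

We now consider Boltzmann machines whose couplings are estimated along with the biases, and ask what holds on *every* training set. Let the hidden units take values $\pm1$. Their couplings form a symmetric matrix $J$ with zero diagonal, and we put $\|J\|=\max_i\sum_j|J_{ij}|$. With $0/1$ units, all couplings are four times larger.

Each sample has a posterior

$$P(s)\propto\exp\{b\cdot s+\tfrac12s\cdot Js\},$$

where $b$ depends on the sample. The mean field equations are $m=\tanh(b+Jm)$, and they have a unique solution when $\|J\|<1$.

The expansion of Plefka (1982) shows that the error is of second order in $J$. Turner and Sahani (2011) observed that variational estimates move toward regions of small error. One therefore expects the couplings to be underestimated. The next theorem gives a form of this that is uniform in $n$ and $b$.

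**Theorem 6** *Let $\alpha=\|J\|$, let $m$ solve the mean field equations, and put $\Phi=\frac12(\mathbf E_P[S\cdot JS]-m\cdot Jm)$. If $\alpha\le\frac12$, then*

$$\Phi\ge\Big(1-\frac{73}{36}\alpha\Big)\big(D(Q_m\|P)+D(P\|Q_m)\big).$$

*For every $\alpha\in(\frac12,1)$ there are $J$ and $b$ with $\|J\|=\alpha$ and $\Phi<0$.*

**Proof** Let $\alpha<1$. Put $v_i=1-m_i^2$, $V=\operatorname{diag}(v_i)$, $\xi=J(S-m)$ and $\delta=\mathbf E_PS-m$. The conditional mean of a unit, as in the identity of Callen (1963), gives

$$\tau_i:=\mathbf E_P[S_i\mid S_{-i}]-m_i=\frac{v_i\tanh\xi_i}{1+m_i\tanh\xi_i}.$$

In particular $\xi_i\tau_i\ge0$. The density $dP/dQ_m$ is proportional to $e^U$ with $U=\frac12(S-m)\cdot\xi$, and $\mathbf E_{Q_m}U=0$. Hence

$$D(Q_m\|P)+D(P\|Q_m)=\mathbf E_PU=\tfrac12\sum_i\mathbf E_P[\xi_i\tau_i]. \tag{4}$$

Let $\lambda(x)=\coth x-1/x$ with $\lambda(0)=0$. This function is odd, and $0\le\lambda(x)\le x/3$ for $x\ge0$. The formula for $\tau_i$ rearranges to $\tau_i=v_i\xi_i-\xi_i\tau_i(m_i+\lambda(\xi_i))$. Taking expectations,

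$$\big((I-VJ)\delta\big)_i=-\mathbf E_P\big[\xi_i\tau_i(m_i+\lambda(\xi_i))\big].$$

Let $w$ be the fixed point of the contraction $w\mapsto J(m+Vw)$. Then $Jm\cdot\delta=w\cdot(I-VJ)\delta$. Since $\Phi=\mathbf E_PU+Jm\cdot\delta$, we obtain

$$\Phi=\sum_i\mathbf E_P\Big[\xi_i\tau_i\Big(\tfrac12-w_i\big(m_i+\lambda(\xi_i)\big)\Big)\Big]. \tag{5}$$

Suppose $\alpha\le\frac12$. As $|m_j|+v_j/2\le1$, the contraction maps $[-\frac12,\frac12]^n$ into $[-\alpha,\alpha]^n$. So $|w_i|\le\alpha$, and

$$w_i\big(m_i+\lambda(\xi_i)\big)\le\max\{|w_i|,\ |w_i+\xi_i/6|\}.$$

Moreover,

$$|w_i+\xi_i/6|=\Big|\sum_jJ_{ij}\Big(\frac{5m_j}6+v_jw_j+\frac{S_j}6\Big)\Big|\le\alpha\max_{0\le t\le1}\Big(\frac{5t}6+\frac{1-t^2}2+\frac16\Big)=\frac{73}{72}\alpha .$$

The inequality now follows from (4) and (5).

For $\alpha\in(\frac12,1)$, take four units whose only couplings are $J_{12}=\varepsilon$ and $J_{13}=J_{24}=\alpha-\varepsilon$. Choose $b$ so that $m=(\mu,\mu,t,t)$, where $1/(2\alpha)<\mu<1$. In the limit $t\uparrow1$, the terms $i=3,4$ of (5) vanish and $w_1=w_2=\alpha+O(\varepsilon)$. Thus $\Phi$ tends to

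$$\varepsilon^2(1-\mu^2)^2(1-2\alpha\mu)+O(\varepsilon^3),$$

which is negative for small $\varepsilon$. ■

**Corollary 7** *On any training set, consider a fixed point of variational EM in the interior of the parameter set, with $0<\|J\|<36/73$. Let $\ell(t)$ be the log likelihood when $J$ is replaced by $tJ$, and let $\mathcal E_k$ be the variational error of sample $k$. Then*

$$\ell'(1)\ge\Big(1-\frac{73}{36}\|J\|\Big)\sum_k\mathcal E_k>0 .$$

**Proof** The backward step makes the model expectation of $S\cdot JS$ equal to the sample average of $m^k\cdot Jm^k$. Hence $\ell'(1)$ is the sum of $\Phi$ over the samples. Each $\mathcal E_k$ is positive because $J\ne0$. ■

No bound is placed on the biases or on the couplings that involve visible units. Some condition on $J$ is needed, however.

**Example 2** *Take four hidden units with all pairwise couplings equal to $j$, one visible unit with zero couplings, and zero biases. Let $\mu$ be the largest root of $\mu=\tanh(3j\mu)$. The inequality $2m_im_k\le m_i^2+m_k^2$ shows that $\pm(\mu,\mu,\mu,\mu)$ are optimal in the forward step. As $j\to\infty$,*

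$$\mathbf E[S_1S_2]=\frac{e^{6j}-e^{-2j}}{e^{6j}+4+3e^{-2j}}=1-4e^{-6j}-4e^{-8j}+O(e^{-12j}),$$

*while $\mu^2=1-4e^{-6j}+O(je^{-12j})$. At $j=1/3$ we have $\mathbf E[S_1S_2]>0=\mu^2$. So $\mathbf E[S_1S_2]=\mu^2$ for some $j>1/3$.*

*Take the training set $1,1,-1,-1$, and assign opposite minimizers to equal observations. All averaged variational statistics match those of the model, so this is a fixed point. It maximizes the likelihood, although its hidden units are coupled.*

## 6. Conclusion

We have examined both ways in which variational EM can reach a stationary point in likelihood. In regular conditionally conjugate models, the error of a posterior is independent of the biases exactly when its dependence is Gaussian. In Boltzmann machines with $0<\|J\|<36/73$, coincidences do not occur on any training set, and strengthening the hidden couplings improves every fixed point.

Theorem 3 does not cover nonconjugate interactions or nonregular families, and it concerns one posterior rather than a sum of errors over samples. The largest bound on $\|J\|$ that guarantees $\Phi\ge0$ lies between $36/73$ and $1/2$, and we have not determined it.

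## Appendix A. Proof of the Liouville Theorem

We use the stable martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device) in the following form. Suppose that martingale differences $\xi_t$ have uniformly bounded conditional fourth moments, and that their conditional covariances converge almost surely to a random matrix $\Sigma$. Then, jointly with any fixed random variables on the same space, $t^{-1/2}\sum_{s<t}\xi_s$ converges in law to $\Sigma^{1/2}\zeta$. Here $\zeta$ is standard normal and independent of $\Sigma$ and those variables.

We may assume $L\neq\{0\}$. In the first three steps we fix a slice $h_0+L$ and identify it with $L$. There $\psi$, $\nabla\psi$ and $V$ refer to the restriction, so that $0\preceq V\preceq\kappa I$.

**Supermartingale identities** Let $\mathbf E_h$ denote expectation over $\xi\sim\pi_h$. Since $\mathbf E_h\xi=0$,

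$$D(\pi_h\|\pi_{h+y})=\mathbf E_h\big[\psi(h+\xi)-\psi(h+y+\xi)\big]-\psi(h)+\psi(h+y).$$

The bound on $V$ allows two differentiations in $y$ under the expectation. The left side is minimal at $y=0$, so

$$\mathbf E_h\nabla\psi(h+\xi)=\nabla\psi(h). \tag{6}$$

Substituting this back gives

$$B_h(y)-\mathbf E_hB_{h+\xi}(y)=D(\pi_h\|\pi_{h+y})\ge0. \tag{7}$$

Let $R(h,x)=\nabla_hB_h(x)=\nabla\psi(h+x)-\nabla\psi(h)-V(h)x$. The divergence in (7) equals $\mathbf E_h[e^{l}-1-l]$, where $l=B_{h+y}(\xi)-B_h(\xi)$. Replace $y$ by $\varepsilon y$, divide by $\varepsilon^2$, and apply Fatou's lemma. This gives

$$V(h)-\mathbf E_hV(h+\xi)\succeq\mathbf E_h\big[R(h,\xi)R(h,\xi)^{\mathsf T}\big]. \tag{8}$$

**The limiting Hessian is deterministic** Define a Markov chain by $H_0=h$ and $H_{t+1}=H_t+\xi_t$, with $\xi_t\sim\pi_{H_t}$. By (7) and (8), $B_{H_t}(y)$ and $y\cdot V(H_t)y$ are bounded supermartingales for each $y$. Hence $V(H_t)$ converges almost surely to some $V_\infty$. The functions $B_{H_t}$ are locally equi-Lipschitz, so almost surely they converge locally uniformly.

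By hypothesis (3), the covariance of $\pi_{H_t}$ then converges to some $\Sigma$. Since $\pi_h\ge\rho$, we have $\Sigma\succeq\int xx^{\mathsf T}\rho(dx)\succ0$. The central limit theorem gives

$$(H_t/\sqrt t,\ V_\infty)\Rightarrow(\Sigma^{1/2}\zeta,\ V_\infty). \tag{9}$$

By (6), the vectors $R_s=R(H_s,\xi_s)$ are martingale differences, and by (8), $\sum_s\mathbf E|R_s|^2\le\operatorname{tr}V(h)$. For $t>T$,

$$\nabla\psi(H_t)-\nabla\psi(H_T)=V(H_T)(H_t-H_T)+\sum_{s=T}^{t-1}\big(V(H_s)-V(H_T)\big)\xi_s+\sum_{s=T}^{t-1}R_s .$$

The last sum is bounded in mean square. The middle sum has mean square at most $t\varepsilon_T$, where $\varepsilon_T\to0$ by bounded convergence. Letting $t\to\infty$ and then $T\to\infty$, we find that

$$\big(\nabla\psi(H_t)-V_\infty H_t\big)/\sqrt t\to0\quad\text{in probability.} \tag{10}$$

The maps $x\mapsto\nabla\psi(\sqrt t\,x)/\sqrt t$ are $\kappa$-Lipschitz and bounded at the origin. Fix a subsequence of integers $t$ along which they converge locally uniformly to a map $\Psi$. This choice does not involve the chain. By (9) and (10),

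$$\Psi(\Sigma^{1/2}\zeta)=V_\infty\Sigma^{1/2}\zeta\quad\text{almost surely.}$$

Given $(\Sigma,V_\infty)$, the vector $\Sigma^{1/2}\zeta$ has a positive density. By continuity, almost surely $\Psi(x)=V_\infty x$ for all $x$.

Thus $V_\infty$ equals a deterministic matrix $V_*$, the same for every starting point in the slice. The supermartingale property gives $V(h)\succeq V_*$ throughout the slice. Almost any path of the chain supplies points $h_k$ with $V(h_k)\to V_*$.

**Constancy on a slice** Put

$$\beta_h(x)=B_h(x)-\tfrac12x\cdot V_*x=\int_0^1(1-s)\,x\cdot\big(V(h+sx)-V_*\big)x\,ds .$$

The integrand is nonnegative. Dropping the factor $1-s$ gives

$$0\le\beta_h(x)\le x\cdot R(h,x)+x\cdot(V(h)-V_*)x .$$

From (8) and $\pi_h\ge\rho$, we have $\int|R(h,x)|^2\rho(dx)\le\operatorname{tr}(V(h)-V_*)$. Hence $\beta_{h_k}\to0$ in $L^1(\rho)$. These functions are uniformly bounded on compact sets, and the $\pi_{h_k}$ are tight. Therefore

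$$\int e^{x\cdot V_*x/2}\rho(dx)=1 .$$

Comparison with $\int e^{B_h}d\rho=1$ shows that every $\beta_h$ vanishes on the support of $\rho$. For $x$ in that support, the integral formula gives $(V(h)-V_*)x=0$. The support spans $L$, so $V=V_*$ on the slice.

**Constancy across slices** We return to the full domain $\Omega$. We have shown that for $x\in L$ and all real $s$,

$$\psi(h+sx)=\psi(h)+s\,x\cdot\nabla\psi(h)+s^2B_h(x). \tag{11}$$

So $B_h(x)=\lim_{s\to\infty}\psi(h+sx)/s^2$ is convex in $h$. If $h$ is the midpoint of $h'$ and $h''$, then

$$e^{B_h}\le\tfrac12\big(e^{B_{h'}}+e^{B_{h''}}\big)\quad\text{on }L,$$

with strict inequality wherever $B_{h'}\ne B_{h''}$. Both sides have $\rho$-integral one. Hence $B_h(x)$ does not depend on $h$ when $x$ is in the support of $\rho$.

For such $x$, taking Hessians in $h$ in (11) gives $V(h+sx)=V(h)+s\,\partial_xV(h)$. This is positive definite for all real $s$, so $\partial_xV=0$. By linearity the same holds for all $x\in L$. Since $\partial_xV$ is the Jacobian of $h\mapsto V(h)x$, the first conclusion follows.

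Finally, $VL$ and $L^\perp$ are complementary because $V$ is positive definite. For $x\in L$ and small $y\in(VL)^\perp$,

$$\log\mathbf E\,e^{x\cdot\gamma+y\cdot\eta}=B_h(x+y)=\tfrac12x\cdot Vx+y\cdot Vx+B_h(y)=\tfrac12x\cdot Vx+B_h(y).$$

Such $x$ and $y$ separate the points of $VL$ and $L^\perp$ respectively, which proves the second conclusion. ■

## Appendix B. Constant Error Implies Gaussian Dependence

Assume condition (c) of Theorem 3. For $m\in M$, let $P^m$ be the posterior with $\theta=\nabla G(m)$, which has mean $m$. Define

$$u_m(z)=f(m+z)-f(m)-\nabla f(m)\cdot z,$$

$$\Delta(m',m)=\Lambda^*(m')-\Lambda^*(m)-\nabla\Lambda^*(m)\cdot(m'-m).$$

Equation (1) and the definitions give

$$D(Q_{m'}\|P^m)=c+\Delta(m',m),\qquad\frac{dP^m}{dQ_m}=e^{u_m(S-m)-c}. \tag{12}$$

Let $a_i$ be the gradient of $f$ in block $i$, which does not depend on $s_i$. Let $L_i$ be the span of all differences $a_i(s)-a_i(s')$. Write $\Pi_i$ for the orthogonal projection onto $L_i$, and $\Pi$ for that onto $\bigoplus_iL_i$. Then $u_m(z)=u_m(\Pi z)$.

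We will use the fact that a multi-affine function vanishing $\nu$-almost everywhere vanishes identically. This follows from (C2), one block at a time.

### B.1 Uniform Tail Bounds

**Lemma 8** *We have $\Omega_i+L_i=\Omega_i$, and the covariance of $\Pi S$ under $Q_m$ is bounded uniformly in $m$.*

**Proof** Fix $m_{-i}$ and let $\xi=a_i(S)-a_i(m)$. Under $Q_m$, the law of $\xi$ does not depend on $m_i$, has mean zero, and has support spanning $L_i$.

Let $h=\nabla\psi_i^*(m_i)$. Under $P^m$, the conditional law of $S_i$ given the other blocks is the tilt $h+\xi$ of $\nu_i$. The chain rule for divergence gives

$$\mathbf E_{Q_m}B_h(\xi)\le D(Q_m\|P^m)=c\qquad\text{for every }h\in\Omega_i,$$

where $B$ is formed from $\psi_i$.

Relative to $L_i$, the origin is interior to the convex hull of the support of $\xi$. Choose finitely many support points whose hull contains a ball of radius $2r$ about the origin. The balls of radius $r$ around these points each have probability at least some $p>0$. So each contains a point where $B_h\le c/p$, and the hull of these new points contains the ball of radius $r$ about the origin.

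By convexity, $B_h(x)\le c/p$ for all $h\in\Omega_i$ and all $x\in L_i$ with $|x|\le r$. This bounds the variances. Iterating the finiteness gives $\Omega_i+L_i=\Omega_i$. ■

**Lemma 9** *There is $\delta>0$ such that $\sup_m\mathbf E_{P^m}e^{\delta|\Pi(S-m)|}<\infty$.*

**Proof** By Lemma 8, there is $r>0$ such that the event $E_{m'}=\{|\Pi(S-m')|\le r\}$ satisfies $Q_{m'}(E_{m'})\ge\frac12$ for every $m'$. For any event $E$ we have $Q(E)\log(1/P(E))\le D(Q\|P)+\log2$. So (12) shows that $\Delta(m',m)\le1$ implies

$$P^m(E_{m'})\ge p:=e^{-2(c+1+\log2)} .$$

The set of such $m'$ is convex and contains $m$, and at most $1/p$ of the corresponding events can be disjoint. Hence $|\Pi(m'-m)|<r_0:=3r/p$ on this set.

By convexity, $\Delta(m',m)\ge|\Pi(m'-m)|/r_0$ whenever $|\Pi(m'-m)|\ge r_0$. For $x=\Pi x$ with $|x|\le1/r_0$, convex duality now gives

$$\log\mathbf E_{P^m}e^{x\cdot(S-m)}=\sup_{m'\in M}\{x\cdot(m'-m)-\Delta(m',m)\}\le1 .$$

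The lemma follows. ■

### B.2 Higher Order Interactions

Let $F_i$ be the subspace of those $x\in L_i$ for which $x\cdot s$ is bounded on the support of $\nu_i$. Let $J=\nabla^2f(0)$ and $\phi(z)=\frac12z\cdot Jz$. Note that $J_{ii}=0$ and $J=\Pi J\Pi$.

**Lemma 10** *We have $u_m=\phi+g_m$, where $g_m(z)$ is a polynomial in the projections of the $z_i$ on the $F_i$. Each monomial involves at least two blocks, and the coefficients are bounded uniformly in $m$.*

**Proof** Fix $m_{-i}$. Setting block $i$ of $S-m$ to zero in $u_m(S-m)$ gives $m_i\cdot\omega+\omega_0$, where

$$\omega=a_i(S)-a_i(m)-\nabla a_i(m)(S-m)\in L_i .$$

Neither $\omega$ nor $\omega_0$ depends on $m_i$ or $S_i$. Both are integrable under $Q_m$, and $\omega$ has mean zero. Jensen's inequality in $S_i$, applied to (12), gives $\mathbf E\,e^{m_i\cdot\omega+\omega_0}\le e^c$. Hence

$$\mathbf E|m_i\cdot\omega|=2\,\mathbf E(m_i\cdot\omega)_+\le2\big(e^c+\mathbf E|\omega_0|\big)\qquad\text{for all }m_i\in M_i .$$

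The left side is a norm of the projection of $m_i$ on the span of the support of $\omega$. That span is therefore contained in $F_i$. For $x\perp F_i$ we get $x\cdot\omega=0$ almost everywhere, so $x\cdot a_i$ is affine.

Let $g$ be $f$ minus its second order Taylor polynomial at the origin. It is multi-affine, and we have just shown that its derivatives orthogonal to $\bigoplus_iF_i$ vanish. Take $g_m(z)=g(m+z)-g(m)-\nabla g(m)\cdot z$. Its coefficients are bounded because the projection of $M$ on $\bigoplus_iF_i$ is bounded. ■

### B.3 Extracting the Gaussian Components

We next remove $g_m$ by a limit in which the bounded directions become deterministic.

The restriction of $\psi_j$ to a translate of $F_j$ in $\Omega_j$ has bounded gradient. By the divergence theorem, the average of its Laplacian over large balls tends to zero. So there are means $m_j^{(k)}$ along which the variance of the projection of $S_j$ on $F_j$ tends to zero.

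By Lemma 8 we may pass to a subsequence along which $\Pi_j(S_j-m_j^{(k)})$ converges in law to some $Z_j$, for every $j$. Each $Z_j$ is centered, has finite variance, and is orthogonal to $F_j$. We take the $Z_j$ independent.

Fix a block $i$ and a tilt $h\in\Omega_i$ with mean $m_i$. Under $Q_m$ with $m=(m_i,m_{-i}^{(k)})$, the vector $\Pi(S-m)$ converges in law to

$$Z^h=\big(\Pi_i(S_i-m_i),\,Z_{-i}\big).$$

By Lemma 10, $g_m(S-m)$ is bounded and tends to zero in probability. So for continuous $\chi$ of compact support, (12) gives

$$\mathbf E_{P^m}\chi(\Pi(S-m))\to\mathbf E\big[\chi(Z^h)\,e^{\phi(Z^h)-c}\big].$$

By Lemma 9, the weight $e^{\phi(Z^h)-c}$ is a probability density. Under it $Z^h$ has mean zero, and its fourth moment is bounded uniformly in $h$. The same argument, with every block taken to its limit, gives

$$\mathbf E\,e^{\phi(Z)}=e^c. \tag{13}$$

Let $\rho_i$ be the law of $\sum_jJ_{ij}Z_j$ weighted by $e^{\phi(0,Z_{-i})-c}$. It does not depend on $h$. If $T_j$ is the span of the support of $Z_j$, then the support of $\rho_i$ spans

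$$L_i^0=\sum_jJ_{ij}T_j\subseteq L_i .$$

Integrating out block $i$ shows that $e^{B_h}\rho_i$ is the law of $\sum_jJ_{ij}Z_j$ under the weight $e^{\phi(Z^h)-c}$. This verifies hypotheses (2) and (3) of Theorem 2, and Lemma 8 verifies hypothesis (1).

Consequently, under every $Q_m$, there is a decomposition

$$S_i-m_i=\gamma_i+\eta_i$$

along fixed complementary subspaces. The two terms are independent and centered, $\eta_i\perp L_i^0$, and $\gamma_i$ is Gaussian with a law that does not depend on $m$.

### B.4 The Gaussian Components Account for the Whole Error

Passing to the limit along a further subsequence, we may write $Z_i=\Pi_i\gamma_i+\eta_i^\infty$. The two terms are independent and centered, and $\eta_i^\infty\perp L_i^0$. Since their variances add, both lie in $T_i$ almost surely.

As $J_{ij}T_j\subseteq L_i^0$, every term of $\phi(Z)$ containing some $\eta_i^\infty$ vanishes. Thus $\phi(Z)=\phi(\gamma)$, and (13) becomes $\mathbf E\,e^{\phi(\gamma)}=e^c$.

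Also, $T_i\perp F_i$ implies $\gamma_i\perp F_i$, so $u_m(\gamma)=\phi(\gamma)$ by Lemma 10. Since $u_m$ is multi-affine and the $\eta_i$ are independent and centered,

$$\mathbf E_{Q_m}[u_m(\gamma+\eta)\mid\gamma]=\phi(\gamma).$$

Equation (12) and Jensen's inequality now give

$$e^c=\mathbf E_{Q_m}e^{u_m(\gamma+\eta)}\ge\mathbf E\,e^{\phi(\gamma)}=e^c .$$

Equality forces $u_m(\gamma+\eta)=\phi(\gamma)$ almost surely, so $dP^m/dQ_m=e^{\phi(\gamma)-c}$. Under $P^m$, therefore, $\gamma$ is jointly Gaussian and $\gamma,\eta_1,\dots,\eta_n$ are mutually independent. This is condition (d). ■

## References

- D. M. Blei, A. Kucukelbir, and J. D. McAuliffe. Variational inference: A review for statisticians. *Journal of the American Statistical Association*, 112(518):859–877, 2017.
- L. D. Brown. *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, 1986.
- L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.
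- H. B. Callen. A note on Green functions and the Ising model. *Physics Letters*, 4:161, 1963.
- A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–38, 1977.
- R. Giordano, T. Broderick, and M. I. Jordan. Covariances, robustness, and variational Bayes. *Journal of Machine Learning Research*, 19(51):1–49, 2018.
- A. Gunawardana and W. Byrne. Convergence theorems for generalized alternating minimization procedures. *Journal of Machine Learning Research*, 6:2049–2073, 2005.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- M. I. Jordan, Z. Ghahramani, T. S. Jaakkola, and L. K. Saul. An introduction to variational methods for graphical models. *Machine Learning*, 37:183–233, 1999.
- G. Letac, L. Mattner, and M. Piccioni. The median of an exponential family and the normal law. *Statistics and Probability Letters*, 133:38–41, 2018.
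- C. C. Margossian and L. K. Saul. Variational inference in location-scale families: Exact recovery of the mean and correlation matrix. In *Artificial Intelligence and Statistics*, 2025.
- D. Marks, D. Paccagnan, and M. van der Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310, 2026.
- T. Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. *Journal of Physics A*, 15:1971–1978, 1982.
- R. E. Turner and M. Sahani. Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*. Cambridge University Press, 2011.
- B. Wang and D. M. Titterington. Lack of consistency of mean field and variational Bayes approximations for state space models. *Neural Processing Letters*, 20:151–170, 2004.
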